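# The error floor of the subgradient extragradient method with convex cuts on pinched Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a Hadamard manifold, the second step of the subgradient extragradient method minimizes over a half-space that need not be convex. We measure the cost of enlarging it to a convex set. In dimension $m$, with sectional curvature in $[-b^2,-1]$, the convex hull of a half-space lies within distance $\frac12\log(b\min\{m,b\})+11$ of it. For every $m\ge3$ and all large $b$, we construct a manifold attaining this bound up to an absolute constant, with a further loss of at most $\frac14\log\log b$ when $b/\log b<m<b\log b$. On these manifolds the iterates can remain that far from the feasible set, for every step size and every choice of the enlarged sets. Conversely, under pseudomonotonicity, convexity and global Lipschitz assumptions, the convex hull and small steps keep the long-run average residual of a solvable problem at most $\frac12\log(b\min\{m,b\})+12$.

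*Keywords:* Equilibrium problem, Hadamard manifold, Subgradient extragradient algorithm, Convex hull, Lower bound.
*2020 MSC:* Primary 90C33; Secondary 53C20, 52A55.

## 1. Introduction

The equilibrium problem (EP) for a bifunction $f$ and a closed convex set $K$ asks for $x^*\in K$ such that $f(x^*,x)\ge0$ for all $x\in K$. Convex minimization, saddle point problems and Nash games all take this form. Many iterative methods for it solve strongly convex programs over $K$, and these are expensive when $K$ is complicated.

The extragradient method of Korpelevich [16], carried over to EPs in [21], needs two such programs per iteration. Censor, Gibali and Reich [11] observed that the first program supplies a normal vector to $K$, and that the second may be solved over the half-space determined by this vector. This is the subgradient extragradient method (SEGM). Its version for EPs is due to Hieu [15].

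On Hadamard manifolds, an extragradient method for EPs was studied in [13], and Ali-Akbari [1] formulated SEGM with the half-spaces
$$T(y,a)=\{z\in M:\langle a,\exp_y^{-1}z\rangle\le0\}.$$
The proof of [1, Lemma 3.7] treats these sets as convex. They are convex in dimension two and in constant curvature [14, 18], but not in general (see e.g. [12]). If the second step is to be a convex program over a set that the normal vector guarantees to contain $K$, then the half-space must be enlarged to a closed convex set. We call such a set a *convex cut*, and ask how much of the convergence theorem of [1] survives the best choice of cuts.

Suppose that $M$ has dimension $m\ge3$ and sectional curvature in $[-b^2,-1]$, with $b$ large. We show that the worst-case residual $d(x_n,y_n)$ has a floor of size
$$L(m,b)=\tfrac12\log\big(b\min\{m,b\}\big).$$
The lower bound holds for convex minimization problems on explicit manifolds, for every step size and every choice of convex cuts. The upper bound concerns the long-run average residual. It holds for small steps, with the convex hull of the half-space as cut, under conditions (C1)–(C4) of Section 4. The two bounds differ by an absolute constant, except when $b/\log b<m<b\log b$, where a further gap of at most $\frac14\log\log b$ remains. Thus the floor grows like $\frac12\log b$ in each fixed dimension $m\ge3$, and like $\log b$ when the dimension is unrestricted. We do not address the variant in which the nonconvex program over the half-space is solved globally.

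These results come from determining how far the convex hull of a half-space can reach. Anderson [3] and Bowditch [7] proved that this distance is bounded in pinched negative curvature; see also [10]. A bound $\log b+O(1)$ is implicit in Anderson's construction, in the quantitative form of [19], so we do not regard it as new, although we include a short proof. To our knowledge, the bound $\frac12\log(mb)+O(1)$ and the examples matching the two bounds are new. Our examples use a mechanism of Ancona [2] and Borbély [6], who let the gradient of one warping function enlarge convex hulls in three-manifolds of unbounded curvature. To obtain the dependence on the dimension with bounded curvature, we use $m-2$ warping functions that act in turn.

Section 2 collects the geometric tools. Section 3 contains the bounds for convex hulls and the construction. In Section 4 we state the algorithm and prove the main result, Theorem 4.6.

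## 2. Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold and $[x,y]$ is the geodesic segment from $x$ to $y$. We write $d_p=d(p,\cdot)$, $d_A=d(A,\cdot)$, and $\operatorname{conv}A$ for the smallest closed convex set containing $A$. A set $A$ is *star-shaped* about $o$ if $[o,p]\subseteq A$ for every $p\in A$. The normal cone of a convex set $Q$ at $z\in Q$ is
$$N_Q(z)=\{a\in T_zM:Q\subseteq T(z,a)\}.$$
For $m\ge2$ and $b\ge1$, let $\mathcal M(m,b)$ be the class of $m$-dimensional Hadamard manifolds with sectional curvature in $[-b^2,-1]$.

The next two propositions are standard; see [4, 9, 17, 20].

**Proposition 2.1.** *Let $Q\subseteq M$ be nonempty, closed and convex.*

1. *Each map $\exp_y^{-1}$ is 1-Lipschitz. Equivalently,*
$$2\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle\ge d^2(x,y)+d^2(y,z)-d^2(x,z).$$
2. *The function $d_Q$ is convex and $d_Q^2$ is $C^1$. A point $z\in Q$ is nearest to $x$ if and only if $\exp_z^{-1}x\in N_Q(z)$.*
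3. *If $h:M\to\mathbb R$ is convex, then $\Phi=h+\frac12d_x^2$ has a unique minimizer $z$ on $Q$. It is characterized by $\exp_z^{-1}x-v\in N_Q(z)$ for some $v\in\partial h(z)$. Moreover, $\Phi(z')\ge\Phi(z)+\frac12d^2(z,z')$ for all $z'\in Q$.*

**Proposition 2.2.** *Let $M\in\mathcal M(m,b)$.*

1. *$M$ is a CAT($-1$) space. Each side of a geodesic triangle lies within distance 1 of the union of the other two.*
2. *For unit vectors $X$, we have $\nabla^2d_p(X,X)\ge1-(Xd_p)^2$ away from $p$, and $\nabla^2d_p^2(X,X)\le2(1+bd_p)$ everywhere.*
3. *The volume of a ball of radius $R$ lies between $\sigma_mR^m$ and $\sigma_mR^me^{mbR}$, where $\sigma_m$ is the volume of the Euclidean unit ball.*

**Lemma 2.3.** *Let $M\in\mathcal M(m,b)$ and $d(x,[p,q])\ge D>0$. Then*
$$\|\nabla d_p(x)-\nabla d_q(x)\|\le 2/\cosh D.$$

**Proof.** In the hyperbolic comparison triangle, the angle at $\bar x$ is at least the angle $\vartheta$ at $x$, and the opposite side is at distance at least $D$ from $\bar x$. That side lies in a half-plane at distance $D$ from $\bar x$. The formula for the angle of parallelism gives $\sin(\vartheta/2)\le1/\cosh D$. The norm in question is $2\sin(\vartheta/2)$. □

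**Lemma 2.4.** *Let $A$ be closed, $Q=\operatorname{conv}A$ and $z\in Q\setminus A$. Suppose that $F$ is smooth near $z$ and that $F|_Q$ has a local maximum at $z$. Then some unit vector $X\in T_zM$ satisfies*
$$\nabla^2F(X,X)+(XF)^2\le0.$$

**Proof.** Otherwise $e^F$ has positive definite Hessian at $z$. Choose a small $\epsilon>0$ and a small closed ball $B$ of radius $r$ about $z$, disjoint from $A$. Then $\tilde F=e^F-\epsilon d_z^2$ is convex on $B$, and $\tilde F\le\tau:=\tilde F(z)-\epsilon r^2$ on $Q\cap\partial B$. The set
$$Q'=Q\setminus\{x\in\operatorname{int}B:\tilde F(x)>\tau\}$$
is closed, contains $A$ and omits $z$.

A segment with ends in $Q'$ lies in $Q$. It meets $B$, if at all, in a subsegment at whose ends $\tilde F\le\tau$. Hence it lies in $Q'$. So $Q'$ is convex, contrary to the minimality of $Q$. □

We also need the warped product formulas of Bishop and O'Neill [5]. Let $g_1,\dots,g_N$ be positive smooth functions on the hyperbolic plane $\mathbb H^2$, whose metric we denote by $I$. The metric
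$$I+g_1^2\,d\theta_1^2+\dots+g_N^2\,d\theta_N^2\tag{2.1}$$
on $\mathbb H^2\times\mathbb R^N$ is complete. The slices $\mathbb H^2\times\{\theta\}$ are totally geodesic, and $\nabla_{\partial_i}\partial_i=-g_i\nabla g_i$, where $\partial_i=\partial/\partial\theta_i$. For a unit vector $X$ tangent to a slice and $i\ne j$,
$$\sec(X,\partial_i)=-\frac{\nabla^2g_i(X,X)}{g_i},\qquad \sec(\partial_i,\partial_j)=-\langle\nabla\log g_i,\nabla\log g_j\rangle.\tag{2.2}$$

**Lemma 2.5.** *If $g_iI\le\nabla^2g_i\le b^2g_iI$ and $\langle\nabla\log g_i,\nabla\log g_j\rangle\ge1$ for all $i,j$, then (2.1) defines a member of $\mathcal M(N+2,b)$.*

**Proof.** Along a unit speed geodesic, $g_i''\le b^2g_i$ gives
$$0<g_i(t)\le g_i(0)\cosh bt+b^{-1}g_i'(0)\sinh bt\qquad(t\ge0).$$
Thus $g_i'(0)\ge-bg_i(0)$, and so $\|\nabla\log g_i\|\le b$. All the curvatures in (2.2) therefore lie in $[-b^2,-1]$.

Translations and reflections in each $\theta_i$ are isometries. Hence the curvature operator preserves the mutually orthogonal spaces $\Lambda^2T\mathbb H^2$, $T\mathbb H^2\wedge\partial_i$ and $\mathbb R\,\partial_i\wedge\partial_j$. On each of them its eigenvalues lie in $[-b^2,-1]$, so every sectional curvature does. □

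## 3. Convex hulls of half-spaces

**Definition 3.1.** Write $\widehat T(y,a)=\operatorname{conv}T(y,a)$. The *depth* of $M$ is
$$\delta(M)=\sup\{t\ge0:\ \exp_y(ta)\in\widehat T(y,a)\text{ for some }y\in M\text{ and unit }a\in T_yM\}.$$

The half-space $T(y,a)$ is closed and star-shaped about $y$. By Proposition 2.1(1), its distance from $\exp_y(ta)$ is $t$. The following theorem therefore gives $\delta(M)\le L(m,b)+11$.

**Theorem 3.2.** *Let $M\in\mathcal M(m,b)$, and let $A\subseteq M$ be nonempty, closed and star-shaped. Then $d_A\le L(m,b)+11$ on $\operatorname{conv}A$.*

**Proof.** Let $A$ be star-shaped about $o$. The hulls of its intersections with closed balls about $o$ have dense union in $\operatorname{conv}A$, so we may assume that $A$ is compact. Then $Q=\operatorname{conv}A$ is compact. Put $D=\max_Qd_A$. We may assume $D>8$. By Lemma 2.3,
$$\|\nabla d_p(x)-\nabla d_o(x)\|\le 2/\cosh d_A(x)\qquad(p\in A,\ x\notin A).\tag{3.1}$$

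1) We first show that $D\le\log b+8$. We double the variables, as in the theory of viscosity solutions. Put $\epsilon=2/\cosh(D-4)$ and
$$\phi=d_A-d_o=\min_{p\in A}(d_p-d_o).$$
Let $(z,z')$ maximize
$$\Psi(z,z')=d_o(z)+\phi(z')-\epsilon d^2(z,z')$$
subject to $z\in Q$, $z'\in M$ and $d(z,z')\le2$.

Since $D\le\Psi(z,z')\le d_A(z')+2$, we have $d_A\ge D-4$ on $[z,z']$. By (3.1), $\phi$ is $\epsilon$-Lipschitz on this segment. The inequality $\Psi(z,z')\ge\Psi(z,z)$ now gives $d(z,z')\le1$. Hence $F=d_o-\epsilon d_{z'}^2$ has a local maximum on $Q$ at $z\notin A$.

By Proposition 2.2(2), every unit $X\in T_zM$ satisfies
$$\nabla^2F(X,X)+(XF)^2\ge1-2\epsilon(1+b)-4\epsilon\ge1-8b\epsilon.$$
Lemma 2.4 yields $\cosh(D-4)\le16b$, so $D\le\log b+8$.

2) We next show that $D\le\frac12\log(mb)+11$. Let $P$ be a maximal 1-separated subset of $A$, put $\kappa=5mb$, and consider the soft minimum
$$F=-\frac1\kappa\log\sum_{p\in P}e^{-\kappa d_p}.$$
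We claim that
$$d_A-7\le F\le d_A+1.\tag{3.2}$$
The upper bound follows from the maximality of $P$.

For the lower bound, fix $x$, a nearest point $p_0\in A$ to $x$, and $p\in P$. The segment $[p_0,p]$ lies within distance 1 of $[o,p_0]\cup[o,p]\subseteq A$. By connectedness, it contains a point $q$ within distance 1 of both $[x,p_0]$ and $[x,p]$. Thus
$$d(x,p_0)+d(x,p)\ge2d(x,q)+d(p_0,p)-4,\qquad d(x,q)\ge d_A(x)-1.$$
It follows that $d(x,p)\ge d_A(x)+d(p_0,p)-6$.

By Proposition 2.2(3), for each integer $R\ge1$ the number of points of $P$ within distance $R$ of $p_0$ is at most
$$(2R+1)^me^{mb(R+1/2)}\le e^{4mbR}.$$
Therefore
$$\sum_{p\in P}e^{-\kappa d(p_0,p)}\le\sum_{R\ge1}e^{4mbR-\kappa(R-1)}\le e^\kappa,$$
which proves (3.2).

Let $z$ maximize $F$ on $Q$. By (3.2), $d_A(z)\ge D-8>0$. Give $P$ the probability weights proportional to $e^{-\kappa d_p(z)}$. For a unit vector $X\in T_zM$, differentiation gives
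$$XF=\mathbb E[Xd_p],\qquad\nabla^2F(X,X)=\mathbb E[\nabla^2d_p(X,X)]-\kappa\operatorname{Var}(Xd_p).$$
The variance is at most $\max_p(Xd_p-Xd_o)^2$. Proposition 2.2(2) and (3.1) thus imply
$$\nabla^2F(X,X)+(XF)^2\ge1-(1+\kappa)\operatorname{Var}(Xd_p)\ge1-\frac{4(1+\kappa)}{\cosh^2(D-8)}.$$
By Lemma 2.4, $\cosh^2(D-8)\le24mb$. Hence $D\le\frac12\log(mb)+11$. □

We now construct the examples. In a metric of the form (2.1), a closed convex union of fibres $\{z\}\times\mathbb R^N$ must extend in each direction $-\nabla g_i$. We arrange that, everywhere along a long piece of a horocycle, one of these directions is almost tangent to the horocycle.

Below, $c$ denotes a positive absolute constant that may change from line to line. Fix an integer $N\ge1$ and real numbers $\beta\ge4$, $k\ge1$ such that
$$\Pi:=Nk^2/\beta\ge k+4\log\beta.\tag{3.3}$$
We use the model $\mathbb H^2=\{(\xi,\eta):\eta>0\}$ with $I=\eta^{-2}(d\xi^2+d\eta^2)$, and put
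$$\eta_0=\frac{\sqrt{\min\{k,\beta/4\}}}{\beta}\le\frac14,\qquad\eta_1=\frac k\beta,\qquad w=\xi^2+\eta^2,\qquad\rho=\sqrt{\eta^2+\eta_1^2}.$$
For the integers $j\ge0$ with $w_j:=j\eta_1^2\le9$, let
$$s_j=\beta(w_j-w)/\rho.$$
Fix a smooth function $\zeta:\mathbb R\to[0,1]$, independent of the parameters, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Set
$$\omega(s)=\int_0^s\zeta(t)\zeta(k+3-t)e^t\,dt,\qquad\psi(s)=\int_0^st\,\omega(t)\,dt.$$
Both functions are smooth and nondecreasing, and vanish for $s\le0$. For $1\le i\le N$, define
$$u_i=e^{-9\beta}+e^{-\beta w}+\sum_{j\equiv i\ (\mathrm{mod}\ N)}e^{-\beta w_j}\psi(s_j),\qquad g_i=\frac{u_i}{\eta}.\tag{3.4}$$
If $k>\beta/4$, the sum in (3.4) is omitted. Let $M_*$ be $\mathbb H^2\times\mathbb R^N$ with the resulting metric (2.1).

When $k\le\beta/4$, we shall use three estimates:
$$\psi(s)\le s\psi'(s)\le e^{k+3}s^2\qquad(s\ge0),\tag{3.5}$$
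$$e^s\le\psi'(s),\qquad\psi(s)\le2\psi'(s)\qquad(2\le s\le k+2),\tag{3.6}$$
$$\big(\omega(s)+s\omega'(s)\big)(\beta+s)^2\le c\beta^2\big(1+\psi(s)\big)\qquad(s\ge0).\tag{3.7}$$
The first holds because $\psi'$ is nondecreasing and $\omega\le e^{k+3}$. The second follows from $\psi(s)\le se^s$ and from $\omega(s)\ge e^s-e\ge e^s/2$ on $[2,k+2]$.

For the third, note that $\omega+s\omega'\le(1+s)e^s$, that $\psi(s)\ge\frac12(s-2)e^{s-2}$ on $[4,k+3]$, and that $\omega$ is constant beyond $k+3$. Hence $\omega+s\omega'\le c(1+\psi)$, which gives (3.7) for $s\le2\beta$. If $s\ge2\beta$, then $s/2\ge k+3$, so $\omega'(s)=0$ and $\psi(s)\ge\frac38s^2\omega(s)$. This gives the remaining case.

**Lemma 3.3.** *There is an absolute constant $c_1\ge1$ such that $M_*\in\mathcal M(N+2,c_1\beta)$.*

**Proof.** As a function of $(w,\rho)$, each $u_i$ is nonincreasing in both variables. Hence $\partial_\xi u_i\,\partial_\xi u_j\ge0$ and $-\eta\,\partial_\eta\log g_i\ge1$. It follows that $\langle\nabla\log g_i,\nabla\log g_j\rangle\ge1$.

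The functions $1/\eta$, $\xi/\eta$ and $w/\eta$ are linear in the hyperboloid model, so each satisfies $\nabla^2g=gI$. Using symmetric products of one-forms, define
$$\mathcal Hu:=\eta\nabla^2(u/\eta)-uI=\nabla^2u-2\eta^{-1}du\,d\eta.$$
By Lemma 2.5, it suffices to show that
$$0\le\mathcal Hu_i\le c\beta^2u_iI.\tag{3.8}$$
The operator $\mathcal H$ obeys the same chain and product rules as the Hessian, and $\mathcal H1=\mathcal H\xi=\mathcal Hw=0$.

Since $\|dw\|=2\eta\sqrt w\le2w$ and $w^2e^{-\beta w}$ decreases for $w\ge9$,
$$0\le\mathcal He^{-\beta w}=\beta^2e^{-\beta w}(dw)^2\le c\beta^2(e^{-\beta w}+e^{-9\beta})I.$$
This proves (3.8) if $k>\beta/4$.

Let $k\le\beta/4$ and write $s=s_j$. From $\rho^2=w-\xi^2+\eta_1^2$ and $\mathcal H(s\rho)=0$, we get
$$\mathcal H\rho=-\frac{(d\xi)^2+(d\rho)^2}{\rho},\qquad\mathcal Hs=s\,\frac{(d\xi)^2+(d\rho)^2}{\rho^2}-\frac{2\,ds\,d\rho}{\rho}.$$
Since $\psi'=s\omega$, this gives
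$$\mathcal H\psi(s)=s\omega'(s)\,(ds)^2+\omega(s)\Big(ds-\frac s\rho\,d\rho\Big)^2+\omega(s)\frac{s^2}{\rho^2}(d\xi)^2\ \ge0.$$
The right side vanishes unless $w<w_j\le9$. In that region $\|d\xi\|\le\rho$, $\|d\rho\|\le\rho$ and $\|ds\|\le6\beta+s$. By (3.7),
$$\mathcal H\psi(s_j)\le c\beta^2\big(\mathbf 1_{\{w<w_j\}}+\psi(s_j)\big)I.$$
Within one residue class, the numbers $\beta w_j$ are spaced $\Pi\ge1$ apart. Thus
$$\sum_{j\equiv i,\ w_j>w}e^{-\beta w_j}\le2e^{-\beta w}.$$
Summing the estimates proves (3.8). □

**Lemma 3.4.** *There is an absolute constant $c_2\ge1$ with the following property. At each point of*
$$\Sigma=\{(\xi,\eta):\ \tfrac12<\xi<\tfrac52,\ \ \tfrac12\eta_0<\eta<3\eta_0\},$$
*one of the vectors $-\nabla g_i$ is a positive multiple of $\partial_\xi+\epsilon\,\partial_\eta$ with $0<\epsilon\le c_2\eta_0$.*

**Proof.** Fix a point of $\Sigma$; there $w<7$. Regard $u_i$ as a function of $(w,\rho)$, and put $U_i=-\partial_wu_i>0$. Then
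$$-\eta\,\partial_\xi g_i=2\xi U_i,\qquad-\eta\,\partial_\eta g_i=\frac{u_i}\eta+2\eta U_i-\frac\eta\rho\,\partial_\rho u_i>0.$$
The metric $I$ is conformal to the Euclidean one, so it suffices to find $i$ such that
$$u_i\le c\eta_0^2U_i,\qquad-\partial_\rho u_i\le c\rho U_i.\tag{3.9}$$
If $k>\beta/4$, then $u_i\le2U_i/\beta=8\eta_0^2U_i$ and $\partial_\rho u_i=0$, so any $i$ will do.

Let $k\le\beta/4$. Since $\eta_0\le\eta_1$, we have $\eta_1\le\rho\le4\eta_1\le1$. Also $s_0<0$, and consecutive $s_j$ differ by $\beta\eta_1^2/\rho\le k$. Hence there is $j$ with $2\le s_j\le k+2$. This index occurs in (3.4), because $w+(k+2)\rho/\beta<9$.

Choose $i\equiv j\pmod N$ and put $E=e^{-\beta w_j}\psi'(s_j)$. By (3.6),
$$E\ge e^{-\beta w_j+\rho s_j}=e^{-\beta w}\ge e^{-\beta w_j}\ge e^{-9\beta}.$$
The terms of $u_i$ with indices below $j$ vanish together with their derivatives, since $s_j-\Pi/\rho\le k+2-\Pi<0$.

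For the indices above $j$, we use $s_l\le9\beta^2$, (3.5) and (3.3):
$$\sum_{l>j,\ l\equiv i}e^{-\beta w_l}\big(\psi(s_l)+s_l\psi'(s_l)\big)\le c\,e^k\beta^4e^{-\Pi}e^{-\beta w_j}\le cE.$$
Together with (3.6), these estimates give
$$u_i\le cE,\qquad-\rho\,\partial_\rho u_i\le ckE.$$
The term with index $j$ alone gives $U_i\ge\beta E/\rho$. Since $\rho/\beta\le4\eta_0^2$ and $k/\beta\le\rho$, (3.9) follows. □

**Lemma 3.5.** *We have $\delta(M_*)\ge\log(\beta/\sqrt k)-\log(2c_2)$.*

**Proof.** Let $S=\{\xi=1\}\subset M_*$. Its hull is invariant under translations in $\theta$, so $\operatorname{conv}S=\Omega\times\mathbb R^N$ with $\Omega\subseteq\mathbb H^2$ closed. Put $\ell=1/c_2$, $Z=(1,c_2\eta_0)$ and
$$\gamma(t)=(1,\eta_0)+tZ\qquad(0\le t\le\ell).$$
This Euclidean segment lies in $\Sigma$.

1) We show that $\gamma(\ell)\in\Omega$, by the flow-invariance argument of Bony and Brezis (see [8]). Suppose that a closed Euclidean disc in $\Sigma$ has interior disjoint from $\Omega$ and touches $\Omega$ at $z$. Let $\nu$ be the vector from $z$ to its Euclidean centre.

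The disc is also a hyperbolic disc, with some centre $z'$, and $\exp_z^{-1}z'$ is a positive multiple of $\nu$. The projection of $M_*$ to $\mathbb H^2$ is 1-Lipschitz, so $(z,0)$ is the point of $\operatorname{conv}S$ nearest to $(z',0)$. Hence
$$\langle\nu,\exp_{(z,0)}^{-1}q\rangle\le0\qquad(q\in\operatorname{conv}S).$$
Differentiating twice along the $i$th fibre line through $(z,0)$ gives $\langle\nu,-\nabla g_i\rangle\le0$. Taking $q=(1,\eta,0)$ with $\eta\to\infty$ gives $\langle\nu,\partial_\eta\rangle\le0$. By Lemma 3.4, $Z$ is a nonnegative combination of these directions. Thus $\nu\cdot Z\le0$.

Let $\varphi(t)$ be the Euclidean distance from $\gamma(t)$ to $\Omega$. Let $r>0$ be the Euclidean distance from $\gamma([0,\ell])$ to the complement of $\Sigma$. If $0<\varphi(t)<r$, the preceding argument applies to the disc of radius $\varphi(t)$ about $\gamma(t)$. It gives
$$\varphi^2(t+\tau)\le\varphi^2(t)+\tau^2|Z|^2\qquad(0\le\tau\le\ell-t).$$
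The same inequality is clear when $\varphi(t)=0$. Start from $\varphi(0)=0$ and take $n$ equal steps. For all large $n$, induction gives $\varphi^2(\ell)\le\ell^2|Z|^2/n$. Therefore $\gamma(\ell)=(1+\ell,2\eta_0)\in\Omega$.

2) Let $y=(1+\ell,\ell,0)$, and let $a$ be the unit vector at $y$ in the direction $-\partial_\eta$. We show that $S\subseteq T(y,a)$.

We have $\cosh d(y,S)=\sqrt2$. For $z\in S$, the upward vertical ray from $z$ is a geodesic in $S$. By Lemma 2.3, each of its initial segments subtends an angle at most $\pi/2$ at $y$. This ray stays at bounded distance from the upward ray from $y$, because the $g_i$ decrease in $\eta$. So the directions from $y$ to its points tend to $-a$. The angle between $\exp_y^{-1}z$ and $-a$ is therefore at most $\pi/2$, as required.

By 1) and 2), the point $(1+\ell,2\eta_0,0)$ belongs to $\widehat T(y,a)$. It equals $\exp_y(ta)$ with $t=\log(\ell/(2\eta_0))$. Since $\eta_0\le\sqrt k/\beta$ and $\delta(M_*)\ge0$, the lemma follows. □

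For $b\ge3$, put
$$\varepsilon(m,b)=\begin{cases}\frac14\log\log b,& b/\log b<m<b\log b,\\ 0,&\text{otherwise.}\end{cases}$$

**Theorem 3.6.** *There are absolute constants $b_0\ge3$ and $c_0$ such that, for all $m\ge3$ and $b\ge b_0$, some $M\in\mathcal M(m,b)$ satisfies*
$$\delta(M)>L(m,b)-\varepsilon(m,b)-c_0>0.$$

**Proof.** Let $b\ge4c_1$. Take $N=m-2$, $\beta=b/c_1$ and
$$k=\max\Big\{1,\ \frac{2\beta}N,\ \sqrt{\frac{8\beta\log\beta}{N}}\Big\}.$$
Then $Nk^2\ge2\beta k$ and $Nk^2\ge8\beta\log\beta$, so (3.3) holds. Lemma 3.3 gives $M_*\in\mathcal M(m,b)$.

Write $q=b/m$. Since $N\ge m/3$, we have $k\le6\max\{1,q,\sqrt{q\log b}\}$. By Lemma 3.5,
$$\delta(M_*)\ge\log b-\tfrac12\log\max\{1,q,\sqrt{q\log b}\}-c.$$
On the other hand, $L(m,b)=\log b-\frac12\log\max\{1,q\}$.

If $q\ge\log b$ or $q\le1/\log b$, the two maxima agree. Otherwise their ratio is at most $\sqrt{\log b}$. This proves the first inequality for a suitable $c_0$. The second holds when $b_0$ is large enough, since $L(m,b)\ge\frac12\log b$. □

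**Remark 3.7.** These theorems also estimate the constant in Bowditch's theorem [7]. Suppose that every segment joining two points of a nonempty set $A$ lies within distance $q$ of $A$. Apply Theorem 3.2 to the closure of the union of the segments joining one point of $A$ to the others. It gives $d_A\le q+L(m,b)+11$ on $\operatorname{conv}A$. Half-spaces satisfy the hypothesis with $q=1$, so Theorem 3.6 supplies the corresponding lower bound.

**Remark 3.8.** The negative upper curvature bound cannot be dropped. In $\mathbb H^2\times\mathbb R$, take $y=(o,0)$ and $a=(e,1)$ with $\|e\|=1$. Let $e_\pm$ be the two unit vectors with $\langle e,e_\pm\rangle=-\frac12$. The points $(\exp_o(Re_\pm),R/2)$ lie in $T(y,a)$. Their midpoint is $(z_R,R/2)$, with $z_R$ bounded by Lemma 2.3. Letting $R\to\infty$, we see that $\widehat T(y,a)$ contains the upward ray from each of its points. Every vertical line meets $T(y,a)$ in a downward ray. Hence $\widehat T(y,a)$ is the whole manifold, and $\delta(\mathbb H^2\times\mathbb R)=\infty$.

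## 4. Subgradient extragradient algorithm with convex cuts

Let $K\subseteq M$ be nonempty, closed and convex, and let $f:M\times M\to\mathbb R$ satisfy $f(x,x)=0$. Write $EP(f,K)$ for the set of solutions of the equilibrium problem. We assume the following conditions.

(C1) $f$ is pseudomonotone on $K$: if $x,y\in K$ and $f(x,y)\ge0$, then $f(y,x)\le0$.

(C2) $f(x,\cdot)$ is convex and $G$-Lipschitz for every $x\in M$.

(C3) There are $\alpha_1,\alpha_2\ge0$ such that, for all $x,y,z\in M$,
$$f(x,y)+f(y,z)\ge f(x,z)-\alpha_1d^2(x,y)-\alpha_2d^2(y,z).$$

(C4) $EP(f,K)\ne\emptyset$.

Condition (C3) is imposed on all of $M$ because the iterates $x_n$ may leave $K$.

**Algorithm 4.1.** **Initialization.** *Take $x_0\in M$ and $\lambda>0$.*

**Step 1.** *Find*
$$y_n=\operatorname{argmin}\{\lambda f(x_n,y)+\tfrac12d^2(x_n,y):y\in K\}$$
*and a subgradient $v_n$ of $f(x_n,\cdot)$ at $y_n$ such that $a_n:=\exp_{y_n}^{-1}x_n-\lambda v_n\in N_K(y_n)$.*

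**Step 2.** *Select a closed convex set $C_n\supseteq T(y_n,a_n)$, and find*
$$x_{n+1}=\operatorname{argmin}\{\lambda f(y_n,y)+\tfrac12d^2(x_n,y):y\in C_n\}.$$

By Proposition 2.1(3), both steps are well defined, and $K\subseteq C_n$. When the half-spaces are convex, the choice $C_n=T(y_n,a_n)$ gives the iteration of [1].

**Remark 4.2.** For any $z\in T(y_n,a_n)$, the segment $K'=[y_n,z]$ satisfies $a_n\in N_{K'}(y_n)$. So $(y_n,v_n)$ is also a valid output of Step 1 for $K'$. A set that is guaranteed to contain the feasible set on the basis of $f$, $x_n$, $y_n$ and $v_n$ alone must therefore contain $T(y_n,a_n)$. In this sense Step 2 covers all convex outer approximations available from Step 1.

**Lemma 4.3.** *Let $a\ne0$ and $q\in\operatorname{int}\widehat T(y,a)$. Then $q\in\widehat T(y',a')$ for all $(y',a')$ near $(y,a)$ in $TM$.*

**Proof.** Let $(y^j,a^j)\to(y,a)$ and $Q_j=\widehat T(y^j,a^j)$. The set $\{z:d_{Q_j}(z)\to0\}$ is closed and convex. It contains every $z$ with $\langle a,\exp_y^{-1}z\rangle<0$, and hence contains $\widehat T(y,a)$. The functions $d_{Q_j}$ are 1-Lipschitz, so they tend to zero uniformly on a closed ball of some radius $r>0$ about $q$.

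If $q\notin Q_j$, take the segment from its nearest point in $Q_j$ to $q$ and prolong it by $r$. By Proposition 2.1(2), the endpoint has distance at least $r$ from $Q_j$. This is impossible for large $j$. □

The next lemma uses bifunctions $f_h(x,y)=h(y)-h(x)$ with $h$ convex and 1-Lipschitz. They are continuous and monotone, and satisfy (C1)–(C3) with $G=1$ and $\alpha_1=\alpha_2=0$. In particular, they meet the hypotheses on the bifunction in [1] for every step size. The solutions are the minimizers of $h$ on $K$.

**Lemma 4.4.** *Let $M$ be any Hadamard manifold and $0<t<\delta(M)$.*

1. *There is a solvable problem $(f_h,K)$ with the following property. For every $\lambda>0$ there is $x_0\in K$ such that every run of Algorithm 4.1 has $x_n\ne y_n$ for all $n$, and $d(x_n,y_n)=d(x_n,K)=t$ for all large $n$.*
2. *For every $R>0$ there are a problem $(f_h,K)$ with a unique solution $x^*$, a point $x_0\in M$ and $\lambda_0>0$ such that every run with $0<\lambda\le\lambda_0$ satisfies*
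$$x_n=x_0,\qquad d(x_n,K)=t,\qquad d(y_n,x^*)\ge R\qquad(n\ge0).$$
*Here $K$ is compact and $h$ is $C^1$.*

**Proof.** Choose $y$, a unit vector $a$ and $t'>t$ such that the geodesic $\gamma(s)=\exp_y(sa)$ satisfies $\gamma(t')\in\widehat T(y,a)$. Put $q=\gamma(t)$.

1) Take $K=\gamma((-\infty,0])$, $h=d_q$ and $x_0=\gamma(-\lambda/2)$. The solution is $y$. Suppose that $x_n=\gamma(s)$ with $-\lambda<s\le t$. Since
$$\exp_y^{-1}x_n-\lambda\nabla h(y)=(s+\lambda)a\in N_K(y),$$
we have $y_n=y$ and $C_n\supseteq\widehat T(y,a)\supseteq[y,q]$.

The unconstrained minimizer in Step 2 is $\gamma(\min\{s+\lambda,t\})$. It lies in $[y,q]$, so it equals $x_{n+1}$. Thus
$$x_n=\gamma\big(\min\{(n-\tfrac12)\lambda,t\}\big),$$
which proves the assertion.

2) The geodesic contraction towards $\gamma(t')$ that takes $\gamma(-1)$ to $q$ is a diffeomorphism of $M$ and maps $\widehat T(y,a)$ into itself. As $\gamma(-1)\in\operatorname{int}T(y,a)$, it follows that $q\in\operatorname{int}\widehat T(y,a)$.

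Since $\delta(M)>0$, the dimension of $M$ exceeds one. Choose a unit vector $e\perp a$, and put
$$x^*=\exp_y((R+1)e),\qquad K=[y,x^*],\qquad h=\sqrt{1+d_{[q,x^*]}^2},\qquad x_0=q.$$
The function $h$ is convex, 1-Lipschitz and $C^1$. The segments $K$ and $[q,x^*]$ meet only at $x^*$, so $x^*$ is the unique solution.

For $z\in K$, Proposition 2.1(1) gives $d^2(q,z)\ge t^2+d^2(y,z)$. Hence $d(q,K)=t$. Comparing the values at $y_0$ and $y$ in Step 1 also gives $d(y_0,y)\le2\lambda$. It follows that $(y_0,a_0)\to(y,ta)$ as $\lambda\to0$.

By Lemma 4.3, there is $\lambda_0\in(0,\frac12]$ such that $q\in\widehat T(y_0,a_0)\subseteq C_0$ whenever $\lambda\le\lambda_0$. The point $q$ minimizes both $h$ and $d_q$ on $M$, so $x_1=q$. The argument repeats at every iteration, and $d(y_n,x^*)\ge R+1-2\lambda\ge R$. □

In part 2 the pair $(y_n,a_n)$ does not depend on $n$. Retaining the half-spaces of earlier iterations therefore does not help.

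The next lemma follows the computation of [1, Lemma 3.7], with an additional term for the enlarged half-space.

**Lemma 4.5.** *Let $M\in\mathcal M(m,b)$ and assume (C1)–(C4). Put $D=L(m,b)+11$, and suppose that $\mu:=1-2\lambda\max\{\alpha_1,\alpha_2\}>0$. If $C_n=\widehat T(y_n,a_n)$ for all $n$, then*
$$\limsup_{n\to\infty}\frac1n\sum_{j<n}d(x_j,y_j)\le\frac{D+\sqrt{(1-\mu^2)D^2+2\lambda GD}}{\mu}.\tag{4.1}$$

**Proof.** Let $x^*\in EP(f,K)$, and write
$$p_n=d(x_n,y_n),\qquad q_n=d(x_{n+1},y_n),\qquad t_n=\min\{q_n,D\},$$
$$\Delta_n=d^2(x_n,x^*)-d^2(x_{n+1},x^*).$$
We have $x^*\in C_n$ and, by (C1), $f(y_n,x^*)\le0$. Proposition 2.1(3) gives
$$\Delta_n\ge d^2(x_n,x_{n+1})+2\lambda f(y_n,x_{n+1}).\tag{4.2}$$
By (C3) and the subgradient inequality,
$$f(y_n,x_{n+1})\ge\langle v_n,\exp_{y_n}^{-1}x_{n+1}\rangle-\alpha_1p_n^2-\alpha_2q_n^2.\tag{4.3}$$
By Theorem 3.2, $x_{n+1}$ is within distance $D$ of $T(y_n,a_n)$. Since $\exp_{y_n}^{-1}$ is 1-Lipschitz,
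$$\langle a_n,\exp_{y_n}^{-1}x_{n+1}\rangle\le\|a_n\|t_n\le(p_n+\lambda G)t_n.\tag{4.4}$$

Substitute $\lambda v_n=\exp_{y_n}^{-1}x_n-a_n$, and combine (4.2)–(4.4) with Proposition 2.1(1). This yields
$$\Delta_n\ge\mu p_n^2+\mu t_n^2-2p_nt_n-2\lambda GD.$$
Multiplying by $\mu\le1$ and completing the square, we obtain
$$\max\{\mu p_n-D,0\}^2\le(\mu p_n-t_n)^2\le\mu\Delta_n+(1-\mu^2)D^2+2\lambda GD.$$
The partial sums of $\Delta_n$ are at most $d^2(x_0,x^*)$. Averaging and applying the Cauchy–Schwarz inequality gives (4.1). □

**Theorem 4.6.** *Let $b_0$ and $c_0$ be the absolute constants of Theorem 3.6, and let $m\ge3$ and $b\ge b_0$.*

1. *There are $M\in\mathcal M(m,b)$ and a problem satisfying (C1)–(C4), with $G=1$ and $\alpha_1=\alpha_2=0$, for which the following holds. For every $\lambda>0$ there is $x_0\in K$ such that, for every choice of convex cuts and all large $n$,*
$$d(x_n,y_n)=d(x_n,K)=L(m,b)-\varepsilon(m,b)-c_0>0.$$
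2. *On the same manifold, for every $R>0$, there are such a problem and a point $x_0\in M$ for which every run with sufficiently small $\lambda$ is stationary. The point $x_n$ has the same distance from $K$ as in part 1, and $y_n$ has distance at least $R$ from the unique solution.*
3. *On every $M\in\mathcal M(m,b)$, for every problem satisfying (C1)–(C4) and every $x_0\in M$, the cuts $C_n=\widehat T(y_n,a_n)$ give*
$$\limsup_{n\to\infty}\frac1n\sum_{j<n}d(x_j,y_j)\le L(m,b)+12,$$
*provided that $\lambda$ is below a positive threshold depending only on $m$, $b$, $G$, $\alpha_1$ and $\alpha_2$.*

**Proof.** For parts 1 and 2, apply Lemma 4.4 to the manifold of Theorem 3.6, with $t=L(m,b)-\varepsilon(m,b)-c_0$. For part 3, the right side of (4.1) tends to $L(m,b)+11$ as $\lambda\to0$. □

We do not know whether the term $\varepsilon(m,b)$ can be removed in the range $b/\log b<m<b\log b$.
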